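\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\jet}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{The Number of Transversality Conditions for Higher-Order\\
Infinite Horizon Variational Problems with Diagonal Quadratic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider infinite horizon problems with Lagrangian $-\sum_{j=0}^r p_j(t)(x^{\Delta^j})^2$, where the coefficients are continuous and nonnegative, $p_r>0$, and $p_0$ is not integrable. Let $\kappa$ be the number of independent transversality conditions needed to select the maximizer among the extremals of finite cost. We prove that $\kappa\le r-1$ on every unbounded time scale. All the values $0,\dots,r-1$ occur on the half-line, and on every time scale whose graininess is bounded above and away from zero. On these time scales, if $p_0$ and $p_r$ are bounded away from zero and the coefficients of order greater than $d$ are bounded ($1\le d\le r$), the possible values are exactly $0,\dots,d-1$. On the half-line, for $r\ge2$ and any given monotone $p_r$, they are exactly $0,\dots,r-2$. In particular, the Dirichlet index of such a differential equation of order $2r$ takes precisely the values $r,\dots,2r-1$, and the Dirichlet index conjecture fails for every $r\ge2$.
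\end{abstract}

\section{Introduction}

We study the variational problem of order $r$
\begin{equation}\label{problem}
\begin{gathered}
-\int_a^{+\infty}\sum_{j=0}^r p_j(t)\bigl(x^{\Delta^j}(t)\bigr)^2\,\Delta t\longrightarrow\max,\\
x^{\Delta^i}(a)=\alpha_i,\quad i=0,\dots,r-1,
\end{gathered}
\end{equation}
with nonnegative coefficients, on an unbounded time scale. In economic terms, an agent pays for the distance from a target and for adjustments of each order, at prices that vary in time. The Euler--Lagrange equation has order $2r$, so the initial data leave $r$ constants to be determined by the behaviour at infinity.

Conditions at infinity are delicate already for first-order problems (see, e.g., \cite{Halkin,Kami,MMT}). For general Lagrangians of order $r$, Martins and Torres \cite{MT}, extending \cite{OCN}, give $r$ transversality conditions. These rest on uniform convergence hypotheses which, as they point out, cannot be checked in advance. In both of their examples, the free constants can also be found by simply asking the quadratic part of the cost to be finite. This suggests a question: how many conditions at infinity are really needed, once the paths of infinite cost have been discarded?

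For problem \eqref{problem}, under assumption $(A)$ below, the question has an exact meaning. The extremals of finite cost with given initial data form an affine space. If $\kappa$ is its dimension, then $\kappa$ independent linear transversality conditions are necessary and sufficient for optimality (Proposition~\ref{prop}).

On the half-line, $r+\kappa$ is known as the \emph{Dirichlet index} of the equation
\begin{equation}\label{ode}
\sum_{j=0}^r(-1)^j\bigl(p_jx^{(j)}\bigr)^{(j)}=0 .
\end{equation}
Kauffman found that \eqref{ode} can have more than $r$ independent square integrable solutions \cite{K77}, but proved that the Dirichlet index equals $r$ for coefficients of power type \cite{K79}. The Dirichlet index conjecture, which goes back to this work, asserts that the index equals $r$ whenever $p_j\ge0$, $p_r>0$ and $\inf p_0>0$. For the index and its role in the minimization of singular functionals, see \cite{BHK,Brown}. The result closest to ours is due to Read \cite{Read}, who proved the conjecture for $r=2$ under a condition on $p_2$ that covers nondecreasing functions. Related density questions for first-order weighted spaces are treated in \cite{CK,KK}.

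Our aim is to determine the possible values of $\kappa$ in every order. The main result is Theorem~\ref{main}. On the half-line the values are $0,\dots,r-1$. If $p_0$ and $p_r$ are bounded away from zero and only $p_0,\dots,p_d$ may be unbounded ($d\ge1$), they are $0,\dots,d-1$, whatever the order of the problem. If $r\ge2$ and $p_r$ is monotone, they are $0,\dots,r-2$. Thus monotonicity of $p_r$ excludes exactly one value. This is enough to give the conjecture for $r=2$, and is not enough for any larger $r$.

In Section~\ref{sec:pre} we define $\kappa$ and relate it to optimality. The main results are stated in Section~\ref{sec:main}. The fundamental lemmas are in \S\ref{sec:lem}, the upper bounds are proved in \S\ref{sec:upper}, the constructions are carried out in \S\ref{sec:lower}, and consequences are drawn in \S\ref{sec:cor}. Two examples (Section~\ref{sec:ex}) and some final remarks (Section~\ref{sec:conc}) close the paper.

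\section{Preliminaries}\label{sec:pre}

Let $\T\subset\R$ be closed, with $\min\T=a$ and $\sup\T=+\infty$. We write $\sigma$ for the forward jump, $\mu(t)=\sigma(t)-t$ for the graininess, and $f^\sigma=f\circ\sigma$. Integrals are Lebesgue delta integrals. We use Gronwall's inequality and the product rule $(fg)^\Delta=f^\Delta g+f^\sigma g^\Delta$ for absolutely continuous functions; see \cite{AOPV,BP}. On the half-line, \eqref{problem} has the form considered in \cite{MT}. On other time scales our derivatives are not shifted, so $\sigma$ need not be differentiable. Throughout the paper we assume:
\begin{description}
\item[$(A)$] $p_0,\dots,p_r$ are continuous and nonnegative, $p_r>0$, and $\int_a^{+\infty}p_0\,\Delta t=+\infty$.
\end{description}
Put $x_j=x^{\Delta^j}$, and let $\jet{x}{m}$ be the column vector $(x_0,\dots,x_{m-1})$. A \emph{path} is a function $x$ such that $x_0,\dots,x_{r-1}$ are locally absolutely continuous and $x_r\in L^2_{loc}$. It is admissible if $\jet{x}{r}(a)=\alpha$. Set
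$$
E(x,\eta)=\int_a^{+\infty}\sum_{j=0}^rp_jx_j\eta_j\,\Delta t,\qquad E(x)=E(x,x),\qquad \D=\{x:E(x)<\infty\}.
$$
We write $E_I$ for the same integral over an interval $I$.

A nonzero solution of $P^{\Delta^r}=0$ is constant or tends to $\pm\infty$. By $(A)$, the form $\int_a^Tp_0P^2\Delta t$ is therefore positive definite on these solutions for large $T$. For such $T$, the quantity $E_{[a,T[}(x)^{1/2}$ is comparable to $|\jet{x}{r}(a)|+\|x_r\|_{L^2[a,T[}$. Hence $\D$ is a Hilbert space on which the evaluations $x\mapsto\jet{x}{r}(t)$ are continuous.

\begin{definition}
Let $\D_c$ be the space of paths with bounded support, $\D_0$ its closure in $\D$, and $\N=\D_0^\perp$. We define
$$
\kappa=\dim\N=\dim\D/\D_0 .
$$
We call $x\in\D$ a \emph{finite cost extremal} if $E(x,\eta)=0$ for all $\eta\in\D_c$ with $\jet{\eta}{r}(a)=0$.
\end{definition}

Note that $\kappa$ does not change when the norm of $\D$ is replaced by an equivalent one. The next two statements are standard in substance (cf. \cite{BHK,K79}); we prove them in the form that we need.

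\begin{lemma}\label{lem:EL}
A path $x\in\D$ is a finite cost extremal if and only if there are locally absolutely continuous momenta $\psi=(\psi_0,\dots,\psi_{r-1})$ such that, almost everywhere,
\begin{equation}\label{EL}
\psi_i^\Delta+\psi_{i-1}^\sigma=p_ix_i,\quad i=0,\dots,r\qquad(\psi_{-1}=\psi_r=0).
\end{equation}
The momenta are unique, $x$ is determined by $\jet{x}{r}(a)$ and $\psi(a)$, and for every path $\eta$
\begin{equation}\label{green}
E_{[a,t[}(x,\eta)=\bigl[\psi\cdot\jet{\eta}{r}\bigr]_a^t .
\end{equation}
Moreover, $\eta\mapsto\jet{\eta}{r}(a)$ maps $\D_c$ onto $\R^r$.
\end{lemma}

\begin{proof}
By the product rule, \eqref{EL} implies \eqref{green}, and hence that $x$ is an extremal. Conversely, for an extremal there is $c\in\R^r$ with $E(x,\eta)=-c\cdot\jet{\eta}{r}(a)$ on $\D_c$. Define $\psi$ by $\psi(a)=c$ and the equations \eqref{EL} with $i<r$. The product rule gives $\int_a^{+\infty}(p_rx_r-\psi_{r-1}^\sigma)\eta_r\,\Delta t=0$ on $\D_c$. Here $\eta_r$ is an arbitrary $L^2$ function with bounded support, so the last equation holds too.

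If $x=0$, the first nonzero $\psi_i$ would be constant and the following ones would tend to $\pm\infty$, contradicting $\psi_{r-1}^\sigma=0$. This proves uniqueness. Taking $x=0$ in the preceding paragraph, we also see that only $c=0$ is orthogonal to all $\jet{\eta}{r}(a)$ with $\eta\in\D_c$. Finally, the substitutions $\psi_i^\sigma=\psi_i+\mu\psi_i^\Delta$, made for $i=0,1,\dots$ in turn, transform \eqref{EL} into an explicit linear first-order system for $(\jet{x}{r},\psi)$ with locally bounded coefficients. Its solutions are determined by their values at $a$.
\end{proof}

Admissible paths of finite cost exist, and the Lagrangian is nonpositive. Therefore weak maximality in the sense of Brock \cite{Brock}, which is used in \cite{MT}, is the same here as minimality of $E$.

\begin{proposition}\label{prop}
The finite cost extremals form a space of dimension $r+\kappa$. For each $\alpha$, the admissible ones form an affine space of dimension $\kappa$, which contains the unique maximizer. If $y^1,\dots,y^\kappa$ is a basis of $\N$, an element of this affine space is the maximizer if and only if its momenta satisfy the transversality conditions
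\begin{equation}\label{TC}
\lim_{t\to+\infty}\psi(t)\cdot\jet{y^l}{r}(t)=0,\qquad l=1,\dots,\kappa .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:EL}, $\N$ consists of the finite cost extremals with $\psi(a)=0$. In particular $\kappa\le r$. By the surjectivity in that lemma, the finite cost extremals form the orthogonal complement of $\{\eta\in\D_0:\jet{\eta}{r}(a)=0\}$, which has codimension $r+\kappa$.

By the projection theorem, for each $\alpha$ there is a unique maximizer, characterized by $E(x,\eta)=0$ for all $\eta\in\D$ with $\jet{\eta}{r}(a)=0$. It is an extremal, and the dimension of the affine space follows. For any finite cost extremal $x$, the functional
\begin{equation}\label{B}
B_x(\eta):=\lim_{t\to+\infty}\psi(t)\cdot\jet{\eta}{r}(t)=E(x,\eta)+\psi(a)\cdot\jet{\eta}{r}(a)
\end{equation}
is continuous on $\D$ and vanishes on $\D_0$. Every class modulo $\D_0$ contains a path with zero initial data. So $x$ is optimal if and only if $B_x=0$, which is \eqref{TC}.
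\end{proof}

The following notation is used in all the upper bounds. Given orthonormal $y^1,\dots,y^d\in\N$, let $y$ be the column vector with these components, $y_j=y^{\Delta^j}$, and $\psi_i$ the column vector of their $i$th momenta. The function $f=\sum_{j=0}^rp_j|y_j|^2$ is integrable. By \eqref{green} and $(A)$,
\begin{equation}\label{G}
G(t):=\sum_{i=0}^{r-1}y_i(t)\psi_i(t)^{\top}\longrightarrow\Id\quad(t\to+\infty),
\qquad \liminf_{t\to+\infty}|y(t)|=0 .
\end{equation}
We denote by $Y$ and $\Psi$ the $d\times d$ matrices with columns $y_0,\dots,y_{d-1}$ and $\psi_0,\dots,\psi_{d-1}$.

When $\T=[0,+\infty[$, let $\nu$ be the measure $dt/p_r(t)$. We consider the condition
\begin{description}
\item[$(D)$] there are $t_*\ge0$ and $C_0>0$ such that $\min\{\nu(J_-),\nu(J_+)\}\le C_0\,\nu(J)$ whenever $J_-,J,J_+$ are consecutive compact intervals in $[t_*,+\infty[$ with $|J_\pm|\le|J|$.
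\end{description}
It holds if $\nu$ is doubling. It also holds, with $C_0=1$, if $p_r$ is eventually monotone in either direction.

\section{Main Results}\label{sec:main}

We call $\T$ \emph{uniformly discrete} if $0<\inf\mu\le\sup\mu<\infty$. Assumption $(A)$ remains in force.

\begin{theorem}[Number of Transversality Conditions]\label{main}
Let $r\ge1$.
\begin{enumerate}
\item On every time scale, $\kappa\le r-1$.
\item Let $\T$ be $[0,+\infty[$ or uniformly discrete, and let $1\le d\le r$. If $d<r$, fix any bounded coefficients $p_{d+1},\dots,p_r$ with $\inf p_r>0$. As $p_0,\dots,p_d$ vary subject to $\inf p_0>0$, the number $\kappa$ takes exactly the values $0,1,\dots,d-1$.
\item Let $\T=[0,+\infty[$ and $r\ge2$, and fix any $p_r$ satisfying $(D)$. As $p_0,\dots,p_{r-1}$ vary, $\kappa$ takes exactly the values $0,1,\dots,r-2$.
\end{enumerate}
\end{theorem}

On the half-line the examples come from a more flexible statement.

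\begin{theorem}[Realization]\label{real}
Let $\T=[0,+\infty[$ and $0\le m\le r-1$. Let $q_0,\dots,q_r$ be any continuous nonnegative functions with $q_r>0$. Then there are coefficients with $\kappa=m$ and $p_0\ge1$ such that every $p_j-q_j$ is nonnegative and of class $C^\infty$, and $p_j=q_j$ for $j>m+1$.
\end{theorem}

The upper bounds rest on Lemmas~\ref{lem:gron}--\ref{lem:D}. The examples are built from splines that satisfy one homogeneous condition between each pair of consecutive knots, as do the null splines of cardinal interpolation \cite{Sch}. We let the order of the condition change from one interval to the next. A Lie group argument, of the kind used in geometric control \cite{JS}, then shows that all these splines can be made to decay at nearly the same rate (Lemma~\ref{lem:control}).

\subsection{Fundamental Lemmas}\label{sec:lem}

In this subsection $\T=[0,+\infty[$. In the first two lemmas we suppose that
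\begin{equation}\label{setting}
1\le d\le r-1,\qquad p_j\equiv0\ \text{ for } d<j<r,\qquad \kappa\ge d,
\end{equation}
and use the notation of \eqref{G}. Where $Y$ is invertible, $\zeta$ denotes the last row of $Y^{-1}$, and $g=|y_d|\,|\zeta|$.

\begin{lemma}\label{lem:gron}
If $Y(t)$ is invertible for all large $t$, then $g$ is not integrable at infinity.
\end{lemma}

\begin{proof}
Let $\varphi$ be the first row of $Y^{-1}$. Then $\varphi y=1$ and $\varphi Y'=(0,\dots,0,\varphi y_d)$, so
$$
\varphi'=-\varphi Y'Y^{-1}=-(\varphi y_d)\zeta,\qquad|\varphi'|\le g|\varphi| .
$$
If $g$ were integrable, $\varphi$ would be bounded. Then $|y|\ge1/|\varphi|$ would contradict \eqref{G}.
\end{proof}

\begin{lemma}[Local estimate]\label{lem:local}
For every $A\ge1$ there are $\varepsilon_0,C>0$, depending only on $A$ and $r$, with the following property. Let $I\subset U$ be compact intervals, $T=|I|>0$, $w>0$ and $0<\varepsilon\le\varepsilon_0$. Suppose that $\|G-\Id\|\le1/4$ on $I$, that $\int_If\le\varepsilon$, and that
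\begin{enumerate}
\item[(a)] $|U|\le AT$ and $\int_U|y_d|\le AwT$;
\item[(b)] on $I$, $\omega\cdot y_d\ge w/2$ for a fixed unit vector $\omega$, and $|y_j|\le AwT^{d-j}$ for $d\le j<r$;
\item[(c)] $A\varepsilon\,\nu(J)\ge w^2T^{2(d+1-r)}$ for every interval $J\subset I$ of length $3^{-d}T/(2r)$.
\end{enumerate}
Then $Y$ is invertible on $U$ and $\int_Ug\le C\varepsilon$.
\end{lemma}

\begin{proof}
If $\phi\in C^1$ and $|\phi'|\ge b$ on an interval of length $L$, then $|\phi|\ge bL/6$ on one of its outer thirds. Apply this successively to $\omega\cdot y_{d-1},\dots,\omega\cdot y_0$. We obtain an interval $I'\subset I$ of length $3^{-d}T$ on which $|y_j|\ge cwT^{d-j}$ for all $j\le d$. Since $\int_Ip_j|y_j|^2\le\varepsilon$, and $p_j=0$ for $d<j<r$,
\begin{equation}\label{force}
\int_{I'}p_j|y_j|\le C\varepsilon w^{-1}T^{j-d},\qquad 0\le j<r .
\end{equation}
Let $s=\min I'$. Integrating \eqref{EL}, we get for $t\in I'$
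$$
\psi_{r-1}(t)=\sum_{i=0}^{r-1}\frac{(s-t)^{r-1-i}}{(r-1-i)!}\psi_i(s)
+\sum_{i=0}^{r-1}\int_s^t\frac{(\tau-t)^{r-1-i}}{(r-1-i)!}\,p_i(\tau)y_i(\tau)\,d\tau .
$$
Put $\beta=\varepsilon w^{-1}T^{r-1-d}$. By \eqref{force}, the second sum has norm at most $C\beta$.

Divide $I'$ into $2r$ equal parts. We have $\int_I|\psi_{r-1}|^2d\nu=\int_Ip_r|y_r|^2\le\varepsilon$. By (c), each part therefore contains a point where $|\psi_{r-1}|\le A^{1/2}\beta$. Using every other part, we find $r$ points, at mutual distances at least $cT$, where the first sum has norm at most $C\beta$. This sum is a polynomial of degree less than $r$, so Lagrange interpolation gives
\begin{equation}\label{mom}
|\psi_i(s)|\le C\varepsilon w^{-1}T^{i-d},\qquad0\le i<r .
\end{equation}

By (b) and \eqref{mom}, the terms of $G(s)$ with $i\ge d$ are $O(\varepsilon)$. Thus $\|Y(s)\Psi(s)^\top-\Id\|\le1/2$ if $\varepsilon_0$ is small. Let $Z$ be the matrix with columns $w^{-1}T^{i-d}y_i$, and $W$ the matrix with columns $wT^{d-i}\psi_i(s)$, for $0\le i<d$. Then $Z(s)W^\top=Y(s)\Psi(s)^\top$ and $\|W\|\le C\varepsilon$. Hence $\|Z(s)^{-1}\|\le C\varepsilon$.

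By Taylor's formula and (a), for $t\in U$ we have $Z(t)=Z(s)V(t)+R(t)$, where $V(t)$ is triangular with unit diagonal and $\|V(t)\|+\|R(t)\|\le C$. For small $\varepsilon_0$ it follows that $Z(t)$ is invertible and $\|Z(t)^{-1}\|\le C\varepsilon$. The last row of $Z^{-1}$ is $wT\zeta$. So $|\zeta|\le C\varepsilon/(wT)$ on $U$, and (a) completes the proof.
\end{proof}

\begin{lemma}\label{lem:D}
Assume $(D)$, and let $l\ge1$ be an integer. If $J_-,J,J_+\subset[t_*,+\infty[$ are consecutive intervals of total length at most $2^l|J|$, then
$\min\{\nu(J_-),\nu(J_+)\}\le(2C_0+3)^l\nu(J)$.
\end{lemma}

\begin{proof}
Suppose not. Put $J_0=J$, and obtain $J_{i+1}$ by attaching to each side of $J_i$ an interval of $\nu$-measure $(C_0+1)\nu(J_i)$. Since $\nu(J_i)=(2C_0+3)^i\nu(J)$, this can be done $l$ times inside $J_-\cup J\cup J_+$. By $(D)$, at each stage one of the attached intervals is longer than $J_i$. Hence $|J_l|>2^l|J|$, a contradiction.
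\end{proof}

We turn to the tools for the constructions. Fix $m\ge1$, number coordinates from $0$ to $m-1$, and put $D_h=\mathrm{diag}(1,h,\dots,h^{m-1})$. A \emph{step} of length $h$ is a translate of the interval $[0,h]$, equipped with a \emph{pin} at $\theta h$ of order $j$, where $0<\theta<1$ and $0\le j\le m$. The polynomials $P$ of degree at most $m$ with $P^{(j)}(\theta h)=0$ form an $m$-dimensional space that contains neither $t^m$ nor $(t-h)^m$. Therefore, on this space,
$$
\jet{P}{m}(h)=M_j(\theta,h)\jet{P}{m}(0)
$$
for an invertible \emph{transfer matrix} $M_j(\theta,h)=D_h^{-1}M_j(\theta,1)D_h$. A \emph{pattern} is a finite sequence of consecutive steps. Their endpoints are its \emph{knots}, and the ordered product of their matrices is its transfer matrix. A \emph{spline} of the pattern is a $C^{m-1}$ function that on each step is a polynomial of degree at most $m$ satisfying the pin condition.

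\begin{lemma}[Controllability]\label{lem:control}
Every matrix of $\GL_m(\R)$ is a limit of transfer matrices of patterns whose total lengths tend to zero.
\end{lemma}

\begin{proof}
The set $\Sigma\subset\GL_m$ of such limits contains $\Id$ and is closed under products and under limits in $\GL_m$. We prove that $\Sigma\supset\Id_j\oplus\GL_{m-j}$ by downward induction on $j$. The case $j=m$ is trivial. Assume the claim for $j+1$, and put $n=m-j$.

Let $N=M_j(\theta,1)$. For $l<j$ the polynomial $t^l/l!$ satisfies the pin condition, so $N_{ll}=1$ and $N_{il}=0$ for $i>l$. Let $B_\theta$ be the lower right $n\times n$ block of $N$. It sends $\jet{Q}{n}(0)$ to $\jet{Q}{n}(1)$ for all $Q$ of degree at most $n$ with $Q(\theta)=0$.

By the induction hypothesis, $R_h=\mathrm{diag}(h^{\max(i-j,0)})$ and its inverse belong to $\Sigma$. The matrix $R_hM_j(\theta,h)R_h^{-1}$ has entries $h^{\min(l,j)-\min(i,j)}N_{il}$, so it tends to $\Id_j\oplus B_\theta$ as $h\to0$. Hence $\Id_j\oplus B_\theta\in\Sigma$. If $n=1$, then $B_\theta=1-1/\theta$ takes all negative values, and the claim follows.

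Let $n\ge2$ and $B=B_{1/2}$. The polynomials $1-(2t)^n$ and $t-(2t)^n/2$ give
$$
B_{00}=1-2^n,\qquad B_{10}=-n2^n,\qquad B_{01}=1-2^{n-1},
$$
and these numbers are nonzero. The reflection $t\mapsto1-t$ gives $B^{-1}=FBF$, where $F=\mathrm{diag}((-1)^i)$ belongs to $1\oplus\GL_{n-1}$. So the semigroup generated by $B$ and $1\oplus\GL_{n-1}$ is a group. Its closure $H$ in $\GL_n$ is a Lie group, and $\Id_j\oplus H\subset\Sigma$.

Denote the matrix units by $e_{il}$. The Lie algebra $\mathfrak h$ of $H$ contains $0\oplus\mathfrak{gl}_{n-1}$. In particular it contains $S=\Id-e_{00}$, and hence $X=BSB^{-1}$. We have
$$
X_{10}=-B_{10}B_{00}\ne0,\qquad X_{01}=B_{00}B_{01}\ne0 .
$$
The off-diagonal parts of the first column and of the first row of $X$ are its components for the eigenvalues $1$ and $-1$ of $\mathrm{ad}\,S$. So both lie in $\mathfrak h$. Conjugation by $1\oplus\GL_{n-1}$ now gives $e_{i0},e_{0i}\in\mathfrak h$ for all $i\ge1$, and $[e_{01},e_{10}]=e_{00}-e_{11}$ gives $e_{00}\in\mathfrak h$. Thus $\mathfrak h=\mathfrak{gl}_n$. Since $H$ contains matrices of negative determinant, $H=\GL_n$.
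\end{proof}

\begin{lemma}\label{lem:pattern}
For every $\lambda>0$ there is a pattern on $[0,1]$, containing a pin of order $m$, whose transfer matrix satisfies
\begin{equation}\label{Mbounds}
\|M\|<\frac{3\lambda}{2},\qquad\|M^{-1}\|<\frac{3}{2\lambda}.
\end{equation}
If $\varrho(t)$ is the distance from $t$ to the knots, then for all $\eta\in H^{m+1}(0,1)$
\begin{equation}\label{defect}
\bigl|\jet{\eta}{m}(1)-M\jet{\eta}{m}(0)\bigr|\le C\Bigl(\sum_{\text{pins }(\tau,j)}|\eta^{(j)}(\tau)|+\int_0^1\varrho\,|\eta^{(m+1)}|\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Take a pattern of small length $h$ with matrix close to $\lambda M_m(1/2,1)^{-1}$, and append a step of length $1-h$ with a pin of order $m$. The resulting matrix is close to $\lambda\Id$.

It suffices to prove the analogue of \eqref{defect} for one step, with pin $(\tau,j)$. Let $P$ be the Taylor polynomial of $\eta$ of degree $m$ at $\tau$. The defect of $P$ is linear in $P$ and vanishes when $P^{(j)}(\tau)=0$. So it is a fixed vector times $\eta^{(j)}(\tau)$. At an endpoint $b$ of the step, for $i\le m-1$,
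$$
(\eta-P)^{(i)}(b)=\int_\tau^b\frac{(b-t)^{m-i}}{(m-i)!}\eta^{(m+1)}(t)\,dt .
$$
Since $m-i\ge1$, the kernel is bounded by $C\varrho(t)$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $0\le m<r$ and let $I$ be a compact interval. There are $\Lambda>0$ and a smooth function $\chi$, equal to $0$ to the left of $I$ and to $1$ to the right of $I$, with the following property. After $p_m$ is replaced by $p_m+\Lambda$ on $I$, we have $E_I(\chi\eta)\le C_rE_I(\eta)$ whenever $\eta^{(i)}(\min I)=0$ for $i<m$. The constant $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
Let $\chi$ be a fixed smooth transition from $0$ to $1$, with values in $[0,1]$, rescaled to $I$. By the Leibniz rule and Poincar\'e's inequality, $\|(\chi\eta)^{(m)}\|_{L^2(I)}\le C_r\|\eta^{(m)}\|_{L^2(I)}$. For the original coefficients, the interpolation and Poincar\'e inequalities give
$$
E_I(\chi\eta)\le2\int_Ip_r|\eta^{(r)}|^2+C'\|\eta\|_{H^{r-1}(I)}^2\le3\int_Ip_r|\eta^{(r)}|^2+C''\|\eta^{(m)}\|_{L^2(I)}^2,
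$$
where $C'$ and $C''$ depend on $I$ and on those coefficients. Take $\Lambda=C''$.
\end{proof}

\subsection{Proof of the Upper Bounds in Theorem~\ref{main}}\label{sec:upper}

\paragraph{Item 1.}
We know that $\kappa\le r$. Suppose that $\kappa=r$, and use \eqref{G} with $d=r$. Then $G=Y\Psi^\top$, so $\Psi^\top G^{-1}Y=\Id$ for large $t$. The first entry of this identity gives $1\le2|\psi_0||y|$ for large $t$. Hence
$$
|\psi_0^\Delta|=p_0|y|\le2p_0|y|^2\,|\psi_0| .
$$
Since $p_0|y|^2$ is integrable, $\psi_0$ is bounded by Gronwall's inequality. Then $|y|$ stays away from zero, contrary to \eqref{G}.

\paragraph{Item 2.}
By item 1 we may assume that $d<r$. On a uniformly discrete time scale the delta derivative is bounded on $L^2$. The norm of $\D$ is then equivalent to that of the problem of order $d$ with coefficients $p_0,\dots,p_{d-1},p_d+1$, and item 1 applies.

On the half-line we have $\|x^{(j)}\|_{L^2}\le C(\|x\|_{L^2}+\|x^{(r)}\|_{L^2})$ for $j\le r$. Passing to an equivalent norm, we may assume that $p_r=1$ and $p_j=0$ for $d<j<r$. Suppose that $\kappa\ge d$, so that \eqref{setting} holds, and put $n=r-d$. Since $y\in H^r$, the function $y_d$ is bounded. For a large $t_1$ let
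$$
\Omega=\{t\ge t_1:(y_d(t),\dots,y_{r-1}(t))\ne0\}.
$$
At the points $t\ge t_1$ outside $\Omega$ we have $G=Y\Psi^\top$, so $Y$ is invertible and $g=0$.

For each $t\in\Omega$ there is an interval $U_t=[t,t+L]$, with $L>0$, such that
\begin{equation}\label{stop}
L^{2n-1}\int_{U_t}f=\max_{U_t}|y_d|^2 .
\end{equation}
Indeed, for small $L$ the right side is at least $cL^{2n-2}$ and exceeds the left side. As $L\to\infty$, the left side tends to infinity while the right side stays bounded.

Put $w=\max_{U_t}|y_d|$, $\varepsilon=\int_{U_t}f$, and $v(s)=y_d(t+Ls)/w$ for $0\le s\le1$. Then $\max|v|=1$ and, by \eqref{stop}, $\|v^{(n)}\|_{L^2}\le1$. So $\|v\|_{H^n}\le C_r$. This bounds $v,\dots,v^{(n-1)}$ uniformly, and also bounds the $1/2$-H\"older seminorm of $v$. Consequently (a) and (b) of Lemma~\ref{lem:local} hold for $U=U_t$ and an interval $I$ of length $c_rL$ containing a maximum point of $|y_d|$. Condition (c) follows from \eqref{stop}, because $\nu$ is Lebesgue measure. The constant $A$ depends only on $r$, so the remaining hypotheses hold if $t_1$ is large. Thus $Y$ is invertible on $U_t$ and
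$$
\int_{U_t}g\le C\int_{U_t}f .
$$

Let $O$ be the union of the interiors of the $U_t$. The intervals $U_t$ with $t\in\Omega\setminus O$ have disjoint interiors, so $\Omega\setminus O$ is countable. Each compact subset of $O$ is covered by finitely many of the interiors, no point lying in more than two of them. Hence $\int_{t_1}^{+\infty}g\le2C\int_0^{+\infty}f<\infty$. This contradicts Lemma~\ref{lem:gron}.

\paragraph{Item 3.}
Suppose that $\kappa\ge d:=r-1$. Then \eqref{setting} holds. Take $t_1\ge t_*$ large, and let $\Omega=\{t\ge t_1:y_d(t)\ne0\}$. As before, $Y$ is invertible and $g=0$ at the other points $t\ge t_1$.

\emph{Windows.} The integral of $|y_r|/|y_d|$ diverges at every end of a component of $\Omega$ that does not belong to $\Omega$. At a finite end this holds because $\log|y_d|\to-\infty$. At $+\infty$, convergence would give $y_d$ a nonzero limit, and then $|y|\to\infty$, contrary to \eqref{G}. We can therefore divide each component into consecutive compact intervals, called windows, on each of which $\int|y_r|/|y_d|=1/3$. Every window has two neighbours, except for one initial window if $t_1\in\Omega$. Since $e^{1/3}<3/2$, Gronwall's inequality gives, for $s,t$ in a window $I$,
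\begin{equation}\label{window}
|y_d(t)-y_d(s)|\le\tfrac12|y_d(s)|,\qquad\int_I|y_r|\ge\tfrac16|y_d(s)| .
\end{equation}

Put $K=2^{d+4}d$. Call a window \emph{principal} if it is the initial one, or if neither neighbour is more than $K$ times as long. From any other window, move to a neighbour more than $K$ times as long, and repeat. The lengths increase geometrically, so such a run never changes direction. It either ends at a principal window or goes to $+\infty$.

\emph{Every run ends.} Suppose that $I_1,I_2,\dots$ is a run going to $+\infty$. For $t\in I_{k+1}$ put $v=y_d(\max I_k)$, $w=|v|$, and $L=t-\min I_k$. By \eqref{window}, $y_d\cdot v/w\ge w/2$ on $I_k\cup I_{k+1}$. On $I_{k-l}$ we have $|y_d|\le2^{l+1}w$, and $|I_{k-l}|\le K^{-l}L$. So $I_1,\dots,I_{k-1}$ have total length at most $L$, and the integral of $|y_d|$ over them is at most $8wL/K$. Taylor's formula at $\min I_1$ gives
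$$
|y(t)|\ge\frac{wL^d}{2\,d!}-\frac{(2L)^{d-1}}{(d-1)!}\,\frac{8wL}{K}-CL^{d-1}
=L^{d-1}\Bigl(\frac{wL}{4\,d!}-C\Bigr).
$$
Since $wL\ge c(K/2)^k$, we get $|y(t)|\to\infty$, contrary to \eqref{G}.

\emph{Summation.} Let $I$ be a principal window, $T=|I|$, and $w=|y_d(\min I)|$. Let $U$ be the union of $I$ and of all runs ending at $I$. The $l$th window of $U$ on either side of $I$ has length at most $K^{-l}T$, and $|y_d|\le2^{l+1}w$ on it. Hence $|U|\le2T$ and $\int_U|y_d|\le CwT$. We replace $U$ by its closure. Then (a) of Lemma~\ref{lem:local} holds, and (b) follows from \eqref{window}.

If $I$ is not initial, let $I_\pm$ be its neighbours and $\varepsilon=\int_{I_-\cup I\cup I_+}f$. By \eqref{window} and the Cauchy--Schwarz inequality,
$$
cw^2\le\Bigl(\int_{I_\pm}|y_r|\Bigr)^2\le\varepsilon\,\nu(I_\pm).
$$
As $|I_\pm|\le KT$, Lemma~\ref{lem:D} gives (c), with $A$ depending only on $r$ and $C_0$. For $t_1$ large we conclude that $Y$ is invertible on $U$ and $\int_Ug\le C\varepsilon$.

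These sets $U$ cover $\Omega$, apart from the bounded set attached to the initial window. The sum of the numbers $\varepsilon$ is at most $3\int_0^{+\infty}f$. So $Y$ is invertible for large $t$ and $g$ is integrable at infinity, which contradicts Lemma~\ref{lem:gron}. \qed

\subsection{Proof of Theorem~\ref{real} and End of the Proof of Theorem~\ref{main}}\label{sec:lower}

We bound $\kappa$ from below as follows. Let $t_k\to+\infty$, let $\xi_k(\eta)$ be an invertible linear image of $\jet{\eta}{m}(t_k)$, and let $M_k\in\GL_m$, for $k\ge k_0$. Put $\Phi_{k_0}=\Id$ and $\Phi_{k+1}=M_k\Phi_k$. Suppose that
\begin{equation}\label{sum}
\sum_k\|\Phi_{k+1}^{-1}\|\,|\xi_{k+1}(\eta)-M_k\xi_k(\eta)|\le C\,E(\eta)^{1/2},\qquad\eta\in\D .
\end{equation}
Then $\Gamma(\eta)=\lim_k\Phi_k^{-1}\xi_k(\eta)$ is a bounded linear map from $\D$ to $\R^m$. It vanishes on $\D_c$, and hence on $\D_0$. If $\Gamma$ is onto, then $\kappa\ge m$.

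\begin{proof}[Proof of Theorem~\ref{real}]
Replacing $q_0$ by $q_0+1$, we may assume that $q_0\ge1$. In Steps 1--3 we suppose that $m\ge1$.

\emph{Step 1: the cells.} Let $Q=\sum_jq_j$. We divide the half-line into cells $\mathcal C_k=[t_k,t_{k+1}]$, $k\ge1$, of lengths $\ell_k$, so that
\begin{equation}\label{cells}
k^{-2}\le\ell_k\le1,\qquad\ell_{k+1}/\ell_k\to1,\qquad Q\le k\ \text{ on $\mathcal C_k$ for large $k$}.
\end{equation}
To do this, start from the sequence $1,2^{-2},3^{-2},\dots$, whose sum is less than $2$. For $i=1,2,\dots$, insert $n_i^2$ extra copies of the term $n_i^{-2}$ next to it, where the integers $n_i$ increase and $n_i\ge\max_{[0,i+2]}Q$. Each insertion adds length $1$. A cell between the start of the $i$th insertion and the start of the next one lies in $[0,i+2]$ and has index at least $n_i$. This gives \eqref{cells}.

Put
$$
\lambda=8^{-r}/4,\qquad\delta_k=8^{-k},\qquad R_k=\lambda^{-2k}.
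$$
Copy the pattern of Lemma~\ref{lem:pattern} affinely into each cell $\mathcal C_k$ with $k\ge k_0$. Here $k_0\ge2$ is so large that distinct knots and pins of $\mathcal C_k$ are more than $10\delta_k$ apart. Let $\varrho$ be the distance to the knots, and define
$$
\xi_k(\eta)=D_{\ell_k}\jet{\eta}{m}(t_k),\qquad M_k=D_{\ell_{k+1}/\ell_k}M .
$$
Since $M_k\to M$, \eqref{Mbounds} and \eqref{cells} give
\begin{equation}\label{Phi}
\ell_k^{-m}\|\Phi_k\|\le C(2\lambda)^k,\qquad\|\Phi_k^{-1}\|\le C(2/\lambda)^k .
\end{equation}

\emph{Step 2: the coefficients.} A bump of height $h$ on a set $S$ is a smooth function with values in $[0,h]$ that equals $h$ on $S$. Starting from the $q_j$, we add the following bumps for each $k\ge k_0$.
\begin{enumerate}
\item[(i)] For each pin $(\tau,j)$ in $\mathcal C_k$, add a bump of height $R_k\delta_k^{-2}$ to $p_j$ and one of height $R_k$ to $p_{j+1}$. Both are bumps on $\{|t-\tau|\le\delta_k\}$, supported in $\{|t-\tau|\le2\delta_k\}$.
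\item[(ii)] Add to $p_{m+1}$ a bump of height $R_k\delta_k^2$ on $\mathcal C_k$, supported in $\mathcal C_{k-1}\cup\mathcal C_k\cup\mathcal C_{k+1}$.
\item[(iii)] Add to $p_{m+1}$ a bump of height $R_k/\delta_k$ on $\mathcal C_k\cap\{\varrho\ge2\delta_k\}$, supported in $\mathcal C_k\cap\{\varrho\ge\delta_k\}$.
\end{enumerate}
The sums are locally finite, and only coefficients of order at most $m+1$ change. For $\eta\in\D$ and a pin $(\tau,j)$ in $\mathcal C_k$, (i) gives
$$
|\eta^{(j)}(\tau)|^2\le C\int_{\tau-\delta_k}^{\tau+\delta_k}\bigl(\delta_k^{-1}|\eta^{(j)}|^2+\delta_k|\eta^{(j+1)}|^2\bigr)\le C\delta_kR_k^{-1}E(\eta).
$$
By (ii) and (iii), $\int_{\mathcal C_k}\varrho^2/p_{m+1}\le C\delta_kR_k^{-1}$. Rescaling \eqref{defect} to $\mathcal C_k$ introduces on the right only the factors $\ell_k^j$ and $\ell_k^{m-1}$, which are at most $1$. With the Cauchy--Schwarz inequality we obtain
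$$
|\xi_{k+1}(\eta)-M_k\xi_k(\eta)|\le C\lambda^k\delta_k^{1/2}E(\eta)^{1/2}.
$$
By \eqref{Phi}, the $k$th term of \eqref{sum} is at most $C2^{-k/2}E(\eta)^{1/2}$. So \eqref{sum} holds.

\emph{Step 3: $\Gamma$ is onto.} Given $c\in\R^m$, let $s$ be the spline with $\xi_{k_0}(s)=c$, continued as a polynomial to the left of $t_{k_0}$. Then $\xi_k(s)=\Phi_kc$. By \eqref{Phi}, $|s^{(j)}|\le C(2\lambda)^k$ on $\mathcal C_k$ for $j\le m$.

Near a knot $b\in[t_k,t_{k+1}[$, the function $s$ is a polynomial of degree at most $m$ plus $\gamma(t-b)_+^m$, with $|\gamma|\le C(2\lambda)^k$. Fix a smooth function $H$ with $H(t)=t_+^m$ for $|t|\ge1$, and replace $(t-b)_+^m$ by $\delta_k^mH((t-b)/\delta_k)$. Doing this at every knot, we get a smooth function $\tilde s$ that equals $s$ on $\mathcal C_k\cap\{\varrho\ge\delta_k\}$. Moreover,
$$
|\tilde s^{(j)}|\le C(2\lambda)^k\delta_k^{-\max(j-m,0)}\ \text{ on }\mathcal C_k\quad(j\le r),
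\qquad|\xi_k(\tilde s)-\xi_k(s)|\le C(2\lambda)^k\delta_k .
$$

We check that $\tilde s\in\D$. The functions $q_j$ contribute at most $Ck(2\lambda)^{2k}\delta_k^{-2r}=Ck4^{-k}$ on $\mathcal C_k$. On the support of a bump (i) we have $|\tilde s^{(j)}|\le C(2\lambda)^k\delta_k$, by the pin condition, and $|\tilde s^{(j+1)}|\le C(2\lambda)^k$. On the support of a bump (ii), $\tilde s^{(m+1)}$ is $O((2\lambda)^k/\delta_k)$ and vanishes outside a set of measure $O(\delta_k)$. So each bump of these two types contributes at most
$$
CR_k(2\lambda)^{2k}\delta_k=C2^{-k}.
$$
The bumps (iii) contribute nothing. Hence $\tilde s\in\D$. Finally, $|\Phi_k^{-1}\xi_k(\tilde s)-c|\le C4^k\delta_k\to0$. Thus $\Gamma(\tilde s)=c$, and $\kappa\ge m$.

\emph{Step 4: equality.} If $m\ge1$, let $I_k=[\tau-\delta_k,\tau+\delta_k]$, where $\tau$ is a pin of order $m$ in $\mathcal C_k$. All the functions $\tilde s^{(m)}$ vanish on a common neighbourhood of $I_k$. If $m=0$, start from $p_j=q_j$ and let $I_k=[3k,3k+1]$. Add to $p_m$ a bump on $I_k$ of the height $\Lambda$ given by Lemma~\ref{lem:cut}. We take these bumps with disjoint supports, contained in the above neighbourhoods when $m\ge1$. This preserves \eqref{sum} and the values $E(\tilde s)$, so still $\kappa\ge m$.

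Suppose that $\kappa>m$. For each $k$ there is then a unit vector $\eta\in\N$ with $\eta^{(i)}(\min I_k)=0$ for $i<m$. With $\chi$ as in Lemma~\ref{lem:cut}, we have $\eta-\chi\eta\in\D_c$. Hence
$$
1=\mathrm{dist}(\eta,\D_0)^2\le E(\chi\eta)\le(C_r+1)\,E_{[\min I_k,+\infty[}(\eta).
$$
As $k\to\infty$, the right side tends to zero uniformly on the unit sphere of the finite-dimensional space $\N$. This contradiction proves that $\kappa=m$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{main}]
On the half-line, apply Theorem~\ref{real} with $q_j=p_j$ for the fixed coefficients and $q_j=1$ for the others. This gives all the values listed in items 2 and 3.

Let $\T$ be uniformly discrete and $0\le m\le d-1$. When $p_0\ge1$, adding terms with bounded coefficients gives an equivalent norm. So it suffices to find a problem of order $m+1$ with all $p_j\ge1$ and $\kappa=m$. By item 1 we only need $\kappa\ge m$, and we may assume that $m\ge1$.

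Take the pattern of Lemma~\ref{lem:pattern} with $\lambda=1/4$, and a large number $L$. Copy the pattern into each interval $[a+kL,a+(k+1)L]$, and move each knot and pin to the first point of $\T$ that is not smaller. Let $t_k$ be the image of $a+kL$, and put $\xi_k(\eta)=D_L\jet{\eta}{m}(t_k)$. A discrete spline is a function $s$ such that $s^{\Delta^m}$ is constant on $[b,b'[$ for consecutive knots $b<b'$, and $s^{\Delta^j}(\tau)=0$ at every pin $(\tau,j)$.

After time is divided by $L$, the evolution of $\jet{s}{m}$ along a step is Euler's scheme for the equation $s^{(m)}=\mathrm{const}$. Its mesh, and the displacements of the knots and pins, are $O(1/L)$. So for large $L$ the pin condition determines the constant, and the transfer matrices converge to the continuous ones as $L\to\infty$, uniformly in $k$. Fix $L$ such that $\xi_{k+1}(s)=M_k\xi_k(s)$ with $\|M_k\|\le1/2$ and $\|M_k^{-1}\|\le8$. Every discrete spline, together with its delta derivatives, is then $O(2^{-k})$ on $[t_k,t_{k+1}[$.

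On a step $[b,b']$, compare an arbitrary $\eta$ with the function that has constant $m$th derivative and the same derivatives of orders $0,\dots,m$ at $b$. This gives
\begin{equation}\label{ddefect}
|\xi_{k+1}(\eta)-M_k\xi_k(\eta)|\le C\Bigl(\sum_{(\tau,j)}|\eta^{\Delta^j}(\tau)|+\sum_t|\eta^{\Delta^{m+1}}(t)|\Bigr).
\end{equation}
The first sum is over the pins in $[t_k,t_{k+1}[$. The second is over the points $t$ of this interval for which $\sigma(t)$ is not a knot. Give the coefficients $p_j(\tau)$ and $p_{m+1}(t)$ corresponding to these terms the value $256^k$, and give all other coefficients the value $1$. The right side of \eqref{ddefect} is then at most $C16^{-k}E(\eta)^{1/2}$, so \eqref{sum} holds. On a discrete spline all these terms vanish. Hence the discrete splines belong to $\D$, and $\Gamma$ is onto.
\end{proof}

\subsection{Remarks and Corollaries}\label{sec:cor}

Combining Proposition~\ref{prop} with Theorems~\ref{main} and \ref{real}, we obtain the range of the Dirichlet index.

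\begin{corollary}
Consider equation \eqref{ode} on $[0,+\infty[$ under $(A)$, with $\inf p_0>0$.
\begin{enumerate}
\item The Dirichlet index lies in $\{r,\dots,2r-1\}$. Each of these values is attained with smooth coefficients $p_j\ge1$.
\item If $r\ge2$ and $p_r$ is a given monotone function, for instance $p_r=1$, the possible values are exactly $r,\dots,2r-2$.
\item If $p_2,\dots,p_r$ are bounded and $\inf p_r>0$, the index equals $r$, with no further condition on $p_0$ and $p_1$.
\end{enumerate}
\end{corollary}

For example, under these assumptions the equation
$$
-x^{(6)}+(p_2x'')''-(p_1x')'+p_0x=0
$$
can have four independent solutions of finite cost, but never five.

When all $p_j\ge1$ on the half-line, every path of finite cost tends to zero together with its first $r-1$ derivatives. So convergence to the steady state cannot replace \eqref{TC}, even for a uniformly concave Lagrangian. Since the $q_j$ in Theorem~\ref{real} are arbitrary, no lower bound on the coefficients changes this. The next result shows that forcing the steady state at a distant finite horizon does not help either.

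\begin{corollary}
For large $T$, let $x^T$ be the best admissible path among those that vanish on $[T,+\infty[$. As $T\to+\infty$, $x^T$ converges in $\D$ to a finite cost extremal. This limit is the maximizer of \eqref{problem} if and only if $\alpha$ belongs to a certain linear subspace of $\R^r$ of codimension $\kappa$.
\end{corollary}

\begin{proof}
The constraint sets are closed, affine and increasing. Their union is dense in $\{x\in\D_0:\jet{x}{r}(a)=\alpha\}$. So $x^T$ converges to the element $x$ of least norm in this set, which is an extremal and depends linearly on $\alpha$. Let $\psi$ be its momenta. From $B_x(x)=0$ and \eqref{B} we get $\psi(a)\cdot\alpha=-E(x)$, so the map $\alpha\mapsto\psi(a)$ is invertible. For $y\in\N$, \eqref{B} gives $B_x(y)=\psi(a)\cdot\jet{y}{r}(a)$. Since $y\mapsto\jet{y}{r}(a)$ is injective on $\N$, \eqref{TC} imposes $\kappa$ independent linear conditions on $\alpha$.
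\end{proof}

\section{Illustrative Examples}\label{sec:ex}

The first example is an explicit third-order problem with the largest possible value of $\kappa$.

\begin{ex}
Let $\T=\{0,1,2,\dots\}$ and $r=3$. With congruences taken modulo $8$, put
$$
p_0(t)=2^t\ \text{ if }t\equiv4,\qquad p_1(t)=2^t\ \text{ if }t\equiv7,\qquad p_3(t)=2^t\ \text{ if }t\not\equiv4,7,
$$
and $p_j(t)=1$ in all other cases. Suppose that all the terms with coefficient $2^t$ vanish along $x$. Then $x^{\Delta^2}$ is constant on $[8k,8k+4]$ and on $[8k+5,8k+7]$, and $x(8k+4)=x^\Delta(8k+7)=0$. Hence $\xi_k=\jet{x}{2}(8k)$ satisfies $\xi_{k+1}=M\xi_k$, where
$$
M=\begin{pmatrix}1&3/2\\0&-1/2\end{pmatrix}\begin{pmatrix}-2/3&-5/3\\-5/6&-7/3\end{pmatrix}
=\frac1{12}\begin{pmatrix}-23&-62\\5&14\end{pmatrix}.
$$
The characteristic polynomial $z^2+\frac34z-\frac1{12}$ has the roots $0.098\ldots$ and $-0.848\ldots$. So these paths form a two-dimensional subspace of $\D$, and $\|M^{-k}\|\le C\,11^k$. For arbitrary $\eta\in\D$, as in \eqref{ddefect}, we have $|\xi_{k+1}(\eta)-M\xi_k(\eta)|\le C16^{-k}E(\eta)^{1/2}$. Therefore \eqref{sum} holds and $\Gamma$ is onto. By Theorem~\ref{main}, $\kappa=2$. From every initial state there starts a two-parameter family of finite cost extremals. All of them tend to zero, and only one is optimal.
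\end{ex}

The second example shows that the divergence condition in $(A)$ cannot be omitted from item 1 of Theorem~\ref{main}.

\begin{ex}
Let $\T=[0,+\infty[$, $r=1$, $p_0=e^{-t}$ and $p_1=e^t$. Then $\int_0^{+\infty}|x'|\le E(x)^{1/2}$. So $x\mapsto\lim_{t\to+\infty}x(t)$ is a bounded functional on $\D$ that vanishes on $\D_0$. It is not zero, because the constants belong to $\D$. Hence $\kappa\ge1=r$.
\end{ex}

\section{Concluding Remarks}\label{sec:conc}

For the diagonal quadratic problem \eqref{problem} under $(A)$, at most $r-1$ transversality conditions are needed once the cost is known to be finite. Every number from $0$ to $r-1$ occurs, both in continuous and in uniformly discrete time. Theorem~\ref{main} also gives the exact range when the higher coefficients are bounded, with $p_0$ and $p_r$ bounded away from zero, and, on the half-line, when $p_r$ satisfies $(D)$. We do not claim that $(D)$ is necessary for the bound $r-2$. We have not determined the range of $\kappa$ on other time scales, such as $q^{\mathbb{N}_0}$, or in the case where only $p_0$ and $p_r$ are nonzero.

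\end{document}
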